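# Matching Throughput Bounds for Channels that Wear Out

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary-input channel that wears out fails once the transmitted ones have done enough damage. Wu, Varshney, and Tan bounded its maximum expected log-volume from below using constant composition codes, and from above using a bound on the alive probability in terms of average Hamming weight. We obtain matching bounds when the alive channel has positive transition probabilities and the damage threshold is proportional to the total length $N$. For every average error probability $\eta$, the limiting throughput is given by a variational formula. For $\eta$ below a channel-dependent threshold, the formula is single-letter. For such $\eta$, wherever wear keeps the throughput below capacity, we also find the second-order term and its constant, except at one critical lifetime. This term has order $N^{3/4}(\log N)^{1/4}$ above the critical lifetime and $N^{3/4}(\log N)^{1/2}$ below it. In the same range, both earlier bounds miss the optimum by a term linear in $N$. In particular, constant composition codes are not asymptotically optimal.

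## I. Introduction

Cumulative damage models in reliability theory describe devices that are used up by their own operation [2]. When the device is a communication channel, the code determines both how much information is carried and how long the channel lasts. Wu, Varshney, and Tan [1] introduced channels that wear out to capture this effect. Their model extends channels that die [3], whose failure time does not depend on the signal.

The main theorem of [1] bounds the alive probability of a sequence of codes in terms of its average Hamming weight. This yields a converse for the maximum expected log-volume $V^*(N,\eta)$. Constant composition codes give an achievability bound, and numerical comparisons led to the suggestion that these codes may be asymptotically optimal. We know of no later improvement to either bound.

The closest other work concerns a single code whose cost is constrained on average over the codebook. Padding such a code with zero-cost words defeats the strong converse [4, Th. 77], [5]. Yang, Caire, Durisi, and Polyanskiy [6] showed that the resulting second-order term on Gaussian channels has order $\sqrt{n\log n}$. Our Lemmas 1 and 3(ii) are binary-input counterparts of their result. Mahmood and Wagner [7] studied joint constraints on the mean and variance of the cost. In a channel that wears out, many independent codewords draw on one hard budget. Long blocks make the total weight fluctuate, while short blocks incur a large finite blocklength penalty.

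We resolve this tradeoff over all sequences of codes. Suppose that the alive channel has positive transition probabilities and can carry about $\beta N$ ones.

1. For every $\eta\in(0,1)$, the ratio $V^*(N,\eta)/N$ converges to the quantity $v(\beta)$ in (4). For sufficiently small $\eta$, it has the single-letter form (10).
2. For such $\eta$, whenever $v(\beta)$ is below capacity, the gap $Nv(\beta)-V^*(N,\eta)$ is asymptotic to $K_1N^{3/4}(\log N)^{1/4}$ above a critical value of $\beta$, and to $K_2N^{3/4}(\log N)^{1/2}$ below it. Both constants are explicit.
3. In the same range, neither bound of [1] is tight to first order.

Section II gives the model. Section III proves the achievability bound, and Section IV proves the matching converse, Theorem 2. Section V compares the result with [1], and Section VI concludes. Most lemmas are proved in the appendices.

## II. Channel Failure Model

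While alive, the channel is memoryless, with output laws $W_0\ne W_1$ for inputs $0$ and $1$. We assume that both laws are strictly positive on a common finite alphabet. Each transmitted one independently causes a unit of damage with probability $\gamma\in(0,1)$. The channel erases everything once the damage exceeds $S$.

Let $L$ be the number of ones that the channel survives. Then $\Pr[L\ge h]=B(S,h,\gamma)$, the binomial distribution function of [1].

An $(n,M,\eta)$-code is a list of $M$ binary words of length $n$, together with a decoder whose average error probability on the alive channel is at most $\eta$. As in [1], the encoder is an arbitrary map, so words may repeat. We fix $\eta\in(0,1)$, put $q=1-\eta$, and simply say *code*. Every code has $M\le 2^n/q$. We write $H$ for the weight of a uniformly chosen codeword and $w=\mathbb EH$.

The expected log-volume of $m$ codes carrying independent messages is

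$$V=\sum_{j=1}^m\Pr[H_1+\dots+H_j\le L]\,\log M_j. \tag{1}$$

Its maximum over all $m$ and all codes with $\sum_j n_j=N$ is $V^*(N,\eta)$. The maximum over constant composition codes is $V^*_{\rm ccc}(N,\eta)$. Unused time can be filled by a code consisting of one all-zero word.

Fix $\beta>0$, and let $N\to\infty$ with $S/\gamma=\beta N+O(\sqrt N)$. With $T=N^{2/3}$, Hoeffding's inequality gives

$$\Pr[|L-\beta N|>T]\le e^{-cN^{1/3}}. \tag{2}$$

Logarithms are natural, $Q$ is the Gaussian tail function, and $c,K$ denote positive constants that may change between occurrences. We use the Berry–Esseen inequality in the following form: for independent centered terms bounded by $A$, with total variance $s^2$, the normal approximation to the distribution function has error $O(A/s)$.

Let $I(r)$ and $\rho_r>0$ be the mutual information and conditional information variance for a Bernoulli$(r)$ input, $0<r<1$. The function $I$ is smooth and strictly concave, with maximum $C=I(p^*)$. With $P_r=(1-r)W_0+rW_1$, put

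$$\lambda_r=D(W_0\|P_r)=I(r)-rI'(r),\qquad \nu_r=D(W_1\|P_r)-\lambda_r=I'(r). \tag{3}$$

Since $\lambda_r$ increases from $0$ to $C$ on $[0,p^*]$, there is a unique $p_\eta\in(0,p^*)$ with $\lambda_{p_\eta}=\eta C$.

Let $\mathcal A$ be the set of pairs $(\lambda,b)$ such that $\lambda\ge\eta C$, $b\ge0$, and $\log M\le\lambda n+bw$ for every code. Define

$$v(\beta)=\inf_{(\lambda,b)\in\mathcal A}(\lambda+b\beta). \tag{4}$$

**Definition 1.** The level $\eta$ is *regular* if $\eta\le1/2$ and every code satisfies

$$\log M<\lambda_rn+\nu_rw/q\qquad\text{for all }r\in[p_\eta,p^*]. \tag{5}$$

Lemma 4 shows that every sufficiently small $\eta$ is regular. The condition excludes short codes that outperform long ones. For example, on a binary symmetric channel with crossover probability at most $\eta$, an uncoded bit is a code of rate $\log2>C$.

When $\eta$ is regular and $\beta<qp^*$, we use the notation

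$$p=\max\{\beta/q,\,p_\eta\},\quad \theta=\frac{\beta}{qp},\quad (\lambda,\nu,\rho)=(\lambda_p,\nu_p,\rho_p),\quad b=\frac\nu q,\quad \omega=p\sqrt{\frac{\eta q\rho}{2}}, \tag{6}$$

and

$$\psi(u)=\max_{0<r\le p^*}\frac{(uI(r)-\lambda)^+}{qr},\qquad \kappa=\int_{-\infty}^{\infty}\big[b\,\mathbf 1\{t<0\}-\psi(Q(t))\big]\,dt. \tag{7}$$

On $[0,1]$, the function $\psi$ is convex, non-decreasing, and Lipschitz. It vanishes exactly on $[0,\lambda/C]$, and $\psi(1)=b$. Hence $\kappa=\int[bQ(t)-\psi(Q(t))]\,dt$ is positive and finite. The second-order constants are

$$K_1=2\sqrt{\kappa\omega},\qquad K_2=(2\theta)^{3/4}\sqrt{b\omega}.$$

## III. Achievability Bound

Each block uses a constant composition code padded with all-zero words, as in [4]–[6].

**Lemma 1.** Fix $r_0>0$. For large $n$, uniformly in $r\in[r_0,p^*]$, there is a code with $H\in\{0,\lfloor nr\rfloor\}$ and

$$\Pr[H=0]=\eta+O(n^{-1/2}),\qquad \log M=nI(r)-\sqrt{\rho_rn\log n}+O(\log n). \tag{8}$$

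*Proof:* See Appendix A. ∎

We call this a block of *density* $r$. Letting $n\to\infty$ shows that every $(\lambda,b)\in\mathcal A$ satisfies

$$I(r)\le\lambda+bqr,\qquad 0\le r\le p^*. \tag{9}$$

For regular $\eta$, the pairs $(\lambda_r,\nu_r/q)$ with $p_\eta\le r\le p^*$ belong to $\mathcal A$. Together with (9) and the constraint $\lambda\ge\eta C$, this gives

$$v(\beta)=\begin{cases}\eta C+I'(p_\eta)\,\beta/q,&\beta\le qp_\eta,\\ I(\beta/q),&qp_\eta\le\beta\le qp^*,\\ C,&\beta\ge qp^*.\end{cases} \tag{10}$$

In the notation (6), $v(\beta)=\lambda+b\beta$.

**Theorem 1.** Under the assumptions of Section II, the following hold.

(a) For every $\eta$ and $\beta$, $V^*(N,\eta)\ge Nv(\beta)-o(N)$.

(b) If $\eta$ is regular and $qp_\eta<\beta<qp^*$, then $V^*(N,\eta)\ge Nv(\beta)-(K_1+o(1))N^{3/4}(\log N)^{1/4}$.

(c) If $\eta$ is regular and $\beta<qp_\eta$, then $V^*(N,\eta)\ge Nv(\beta)-(K_2+o(1))N^{3/4}(\log N)^{1/2}$.

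*Proof of (a):* Consider finite convex combinations of the point $(0,\eta C)$ and the points $(w/n,\log M/n)$ of codes. Let $f(\beta)$ be the supremum of the second coordinate when the first is at most $\beta$. This function is finite, concave, and non-decreasing. A supporting line at $\beta$ belongs to $\mathcal A$, so $f(\beta)\ge v(\beta)$.

Take a combination whose first coordinate is below $\beta$, and repeat each of its codes for its share of the time. By Chebyshev's inequality and (2), the channel survives these blocks with probability $1-o(1)$. Give the share of $(0,\eta C)$ to one final block of density $p^*$. That block survives with probability at least $\eta-o(1)$. The second coordinate is therefore achievable, and continuity of $f$ at $\beta$ proves (a).

*Proof of (b):* Use blocks of length $n=\lfloor c_0\sqrt{N\log N}\rfloor$, and put

$$s=p\sqrt{\eta qnN},\qquad \mathcal D=N\sqrt{\rho\log n/n}.$$

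Then $\mathcal Ds\sim\omega N^{3/2}\sqrt{\log N}$. Choose $c_0$ so that $\mathcal D\sim\kappa s$, which gives $\mathcal D+\kappa s\sim K_1N^{3/4}(\log N)^{1/4}$.

Fix a large $A$ and a grid $-A=t_0<\dots<t_J<Q^{-1}(\lambda/C)$. Let $r_i$ attain the maximum defining $\psi(Q(t_i))$. The transmission ends with $J$ segments, where segment $i$ has $\lfloor s(t_i-t_{i-1})/(qr_in)\rfloor$ blocks of density $r_i$. Before them, send as many blocks as fit, say $m_0$, with density $p'$ defined by

$$m_0nqp'=\beta N-As.$$

Then $p'=p+O(s/N)$, so $I(p')=\lambda+\nu p'-O(s^2/N^2)$.

By (8), the mean accumulated weight differs from its nominal value by $O(N/\sqrt n)=o(s)$. Its variance is at most $(1+o(1))s^2$ throughout, and is asymptotic to $s^2$ within the final segments. The central limit theorem and (2) show that every block of segment $i$ survives with probability at least $Q(t_i)-o(1)$.

For an initial block followed by $i$ further initial blocks, Chebyshev's inequality bounds the failure probability by $O(s^2/(As+in)^2)$. Failures among the initial blocks thus cost $O(s/A)$ in total, with an implied constant independent of $A$. Consequently,

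$$V\ge\lambda N+b\beta N-\mathcal D-s\Big[bA-\sum_{i=1}^J(t_i-t_{i-1})\psi(Q(t_i))+O(1/A)+o(1)\Big].$$

Let $N\to\infty$, then refine the grid with $t_J\uparrow Q^{-1}(\lambda/C)$, and finally let $A\to\infty$. The bracket tends to $\kappa$.

*Proof of (c):* Here $\lambda=\eta C$ and $\theta<1$. For $\delta>0$, put

$$n=\lfloor c_0\sqrt N\rfloor,\quad s=p\sqrt{\eta qn\theta N},\quad \mathcal D=\theta N\sqrt{\rho\log n/n},\quad y=(1+\delta)s\sqrt{\tfrac12\log N}.$$

Send $\lfloor(\beta N-y)/(qpn)\rfloor$ blocks of density $p$. Their total weight has mean $\beta N-y+O(N^{3/4})$ and variance $(1+o(1))s^2$. Since $ny=o(s^2)$, Bernstein's inequality and (2) bound the failure probability by

$$\exp\{-(1-o(1))y^2/(2s^2)\}=o(N^{-1/4}).$$

Fill the remaining time with one block of density $p^*$. Then

$$V\ge\lambda N+b(\beta N-y)-(1+o(1))\mathcal D-o(N^{3/4}).$$

We have $\mathcal Ds\sim\omega(\theta N)^{3/2}\sqrt{\log N}$. Choose $c_0$ so that $\mathcal D\sim bs\sqrt{(\log N)/2}$, and let $\delta\downarrow0$. ∎

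## IV. Converse Bound

The converse of [1] bounds the volume and the alive probability separately, linking them only through average weight. Reliable decoding restricts the weight distribution much further. We first quantify this restriction for one block, and then use it to control the alive probabilities of the whole sequence.

### A. Upper Bound on Transmission Volume

**Lemma 2.** There is a constant $K$, depending only on the alive channel, with the following property. For every code and every $t\in[1,n]$ with $2e^{-t}<q$, some $r\in[0,p^*]$ satisfies

$$\log M\le nI(r)+K\sqrt{nt},\qquad \Pr[H<nr]\le\eta+2e^{-t}.$$

*Proof:* See Appendix B. ∎

**Lemma 3.** Fix $p\in(0,p^*)$, and let $\Delta=\lambda_pn+\nu_pw/q-\log M$. Along any sequence of codes with $n\to\infty$:

(i) if $\Delta\le o(n)$, then $w=(qp+o(1))n$ and $\operatorname{Var}H\ge(\eta qp^2-o(1))n^2$;

(ii) $\Delta\ge(1-o(1))\sqrt{\rho_pn\log n}$.

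*Proof:* See Appendix C. ∎

**Lemma 4.** There is an $\eta_0>0$, depending only on the alive channel, such that every $\eta\le\eta_0$ is regular. For these $\eta$, every constant composition code also satisfies $\log M\le\lambda_rn+\nu_rw$ for all $r\in(0,p^*]$.

*Proof:* See Appendix D. ∎

### B. Upper Bound on Alive Probability

Take any sequence of codes of total length $N$. Call block $j$ *short* if $n_j\le T$, and *long* otherwise.

For a short block, keep $H_j$ and put $R_j=\log M_j$. For a long block, obtain $r_j$ from Lemma 2 with $t=2\log N$. Put $R_j=n_jI(r_j)$ and $h_j=n_jr_j$, and replace $H_j$ by $h_j\xi_j$, where the $\xi_j$ are independent Bernoulli$(q)$ variables. The original weight can be coupled to be at least the new one, except with probability $2N^{-2}$.

From now on, $H_j$ denotes these independent modified weights. Put

$$w_j=\mathbb EH_j,\qquad X_j=\sum_{i\le j}H_i,\qquad \ell=\beta N+T,\qquad F_j=\Pr[X_j\le\ell].$$

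There are at most $N^{1/3}$ long blocks, and $\sum_{\rm long}\sqrt{n_j}\le N/\sqrt T=N^{2/3}$. Also, $\sum_j\log M_j=O(N)$. The coupling and (2) therefore give

$$V\le V'+O(N^{2/3}\sqrt{\log N}),\qquad V'=\sum_jF_jR_j. \tag{11}$$

Fix $(\lambda,b)\in\mathcal A$. The deficit $\Delta_j=\lambda n_j+bw_j-R_j$ is non-negative, by the definition of $\mathcal A$ for short blocks and by (9) for long blocks. Define

$$(a_j,e_j)=\begin{cases}(F_j,\ \lambda n_j),&j\text{ short},\\ (\Pr[X_{j-1}+h_j\le\ell],\ \lambda n_j-\eta R_j),&j\text{ long},\end{cases}$$

and put $d_j=F_{j-1}-a_j\ge0$. A long block has $F_j=a_j+\eta d_j$. In both cases,

$$e_j\ge(\lambda-\eta C)n_j\ge0,\qquad q(1-a_j)\le1-F_j\le(1-F_{j-1})+d_j. \tag{12}$$

Let $X_*$ be the largest of $X_0=0,X_1,\dots,X_m$ that is at most $\ell$. The next lemma charges the alive probabilities to the available budget, in the spirit of bounds for the stochastic knapsack problem [8].

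**Lemma 5.** We have $V'\le\lambda N+b(\ell+T)-\mathcal L$, where

$$\mathcal L=\lambda\sum_jn_j(1-F_{j-1})+\sum_j(a_j\Delta_j+d_je_j)+b\,\mathbb E[\ell-X_*]. \tag{13}$$

Every term of $\mathcal L$ is non-negative.

*Proof:* For either kind of block,

$$F_jR_j=\lambda n_jF_{j-1}+ba_jw_j-a_j\Delta_j-d_je_j.$$

For a long block, $a_jw_j=\mathbb E[H_j\mathbf 1\{X_j\le\ell\}]$. For a short block, independence gives

$$a_jw_j\le\mathbb E[H_j\mathbf 1\{X_{j-1}\le\ell\}]\le\mathbb E[H_j\mathbf 1\{X_j\le\ell\}]+T(F_{j-1}-F_j).$$

Hence $\sum_ja_jw_j\le\mathbb EX_*+T$. Summing the first identity proves the lemma. ∎

For the next two lemmas, assume that $\eta$ is regular and $\beta<qp^*$, and use the pair $(\lambda,b)$ in (6). Put $\Lambda=N^{3/4}\sqrt{\log N}$.

**Lemma 6.** (i) The centered total weight $Y$ of any set of blocks satisfies

$$\sqrt{\operatorname{Var}Y}=O(\mathbb E|Y|+T),\qquad \Pr[Y\ge-2T]\ge c.$$

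(ii) For an index $k=k(N)$, put $N'=\sum_{j\le k}n_j$ and $\mathcal D=\sum_{j\le k}\Delta_j$. If $\mathcal D=O(\Lambda)$, then $\mathbb EX_k=qpN'+o(N)$.

(iii) Suppose in addition that $N'\ge cN$ and $\operatorname{Var}X_k=O(N^{3/2}\log^5N)$. Then there is a set $G$ of blocks $j\le k$, each of length at most $\sqrt N\log^6N$, whose total weight has standard deviation $s_G$ satisfying

$$\mathcal D\,s_G\ge(\omega-o(1))(N')^{3/2}\sqrt{\log N}. \tag{14}$$

In particular, $s_G\ge cN^{3/4}$.

*Proof:* See Appendix E. ∎

**Lemma 7.** (i) Every block satisfies $uR_j-\lambda n_j\le w_j\psi(u)$ for $0\le u\le1$.

(ii) For all real $y<z$,

$$(z-y)\,\psi\big(\eta Q(y)+qQ(z)\big)\le\int_y^z\psi(Q(t))\,dt.$$

*Proof:* See Appendix F. ∎

### C. The Optimal Throughput

**Theorem 2.** Let the alive channel have distinct, strictly positive rows, and let $S/\gamma=\beta N+O(\sqrt N)$ with $\beta>0$.

(a) For every $\eta\in(0,1)$,
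$$V^*(N,\eta)=Nv(\beta)+o(N).$$

(b) If $\eta$ is regular and $qp_\eta<\beta<qp^*$, then
$$V^*(N,\eta)=N\,I\Big(\frac{\beta}{1-\eta}\Big)-(K_1+o(1))\,N^{3/4}(\log N)^{1/4}.$$

(c) If $\eta$ is regular and $\beta<qp_\eta$, then
$$V^*(N,\eta)=N\Big(\eta C+\frac{I'(p_\eta)\,\beta}{1-\eta}\Big)-(K_2+o(1))\,N^{3/4}(\log N)^{1/2}.$$

Parts (b) and (c) apply in particular to every $\eta\le\eta_0$.

*Proof:* Theorem 1 gives the lower bounds. By (11) and Lemma 5, each $(\lambda,b)\in\mathcal A$ gives

$$V^*(N,\eta)\le(\lambda+b\beta)N+O(N^{2/3}\sqrt{\log N}).$$

This proves (a).

For (b) and (c), take an optimal sequence of codes. Theorem 1, (11), and Lemma 5 imply $\mathcal L=O(\Lambda)$. Put $\epsilon=(\log N)^{-2}$, and let $k\ge0$ be the last index with $F_k\ge1-\epsilon$. By (12), $a_j\ge1-\epsilon/q$ for $j\le k$. Thus $\mathcal D=O(\Lambda)$ in the notation of Lemma 6. Bounding $F_j$ by $1$ for $j\le k$ gives

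$$V'-\lambda N\le b\,\mathbb EX_k-\mathcal D+\sum_{j>k}(F_jR_j-\lambda n_j). \tag{15}$$

*Part (b).* Here $\lambda>\eta C$, so (12) and (13) give $\sum_jn_j(1-F_j)=O(\Lambda)$. In particular, $N-N'=O(\Lambda/\epsilon)$. Moreover,

$$(X_m-\ell)^+\le\sum_jn_j\mathbf 1\{X_j>\ell\},\qquad (\ell-X_m)^+\le\ell-X_*.$$

Therefore $\mathbb E|X_m-\ell|=O(\Lambda)$, and Lemma 6(i) gives $\operatorname{Var}X_m=O(\Lambda^2)$. Lemma 6(iii) now applies with $N'\sim N$.

Let $s^2$ be the total weight variance of the short blocks $j\le k$. Then $s_G\le s=O(\Lambda)$. Let $Y_j$ be $X_j$ with every short weight replaced by its mean.

For $j\ge k$, the difference $X_j-Y_j$ is independent of $Y_j$. It is a sum of independent centered terms bounded by $T$, with variance between $s^2$ and $s^2+T(N-N')$. Since $s\ge cN^{3/4}$, the Berry–Esseen inequality gives

$$F_j=\mathbb E\,Q\Big(\frac{Y_j-\ell}{s}\Big)+O(N^{-1/13})\qquad\text{uniformly for }j\ge k. \tag{16}$$

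Define $\Psi(y)=\int_y^\infty\psi(Q((z-\ell)/s))\,dz$. For $j>k$, we claim that

$$w_j\,\psi\Big(\mathbb E\,Q\Big(\frac{Y_j-\ell}s\Big)\Big)\le\mathbb E\Psi(Y_{j-1})-\mathbb E\Psi(Y_j). \tag{17}$$

By Jensen's inequality, it suffices to check this conditionally on $Y_{j-1}$. For a short block, $Y_j=Y_{j-1}+w_j$, and the integrand defining $\Psi$ is non-increasing. For a long block, $w_j=qh_j$, and the claim is Lemma 7(ii).

Apply Lemma 7(i) with $u=F_j$, and sum (17). Because $\psi$ is Lipschitz, the error in (16) contributes $O(N^{-1/13}(N-N'))=o(N^{3/4})$. Thus (15) becomes

$$V'-\lambda N\le\mathbb E[bY_k+\Psi(Y_k)]-\mathcal D+o(N^{3/4}).$$

Let $\Gamma$ be an independent standard normal variable. By (7) and the bound $b-\psi(u)\le K(1-u)$,

$$\begin{aligned}by+\Psi(y)&=b\ell-\kappa s+\int_{-\infty}^y\Big[b-\psi\Big(Q\Big(\frac{z-\ell}s\Big)\Big)\Big]dz\\&\le b\ell-\kappa s+K\,\mathbb E(y+s\Gamma-\ell)^+.\end{aligned}$$

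By (16), $Y_k+s\Gamma-\ell$ is positive with probability at most $2\epsilon$. It is bounded above by $Y_m+s\Gamma-\ell$, whose second moment is $O(\Lambda^2)$. By Cauchy–Schwarz, its positive part has mean $O(\Lambda\sqrt\epsilon)=o(N^{3/4})$. Hence

$$V'\le\lambda N+b\ell-(\mathcal D+\kappa s)+o(N^{3/4}).$$

Finally, (14) gives

$$\mathcal D+\kappa s\ge2\sqrt{\kappa\mathcal Ds_G}\ge(K_1-o(1))N^{3/4}(\log N)^{1/4}.$$

Together with (11), this proves (b).

*Part (c).* Here $\lambda=\eta C$ and $\theta<1$. We first show that block $k+1$ occupies almost all of the last $(1-\theta)N$ channel uses.

By (13), the blocks $j\ge k+2$ have total length $O(\Lambda/\epsilon)$. Set $H_{k+1}=0$ if $k=m$. The event $\{H_{k+1}\le T\}$ is independent of $X_k$ and has probability at least $\eta$. On this event, $X_*\le X_k+O(\Lambda/\epsilon)$. Since $\mathbb E[\ell-X_*]=O(\Lambda)$, we obtain

$$\mathbb E(\ell-X_k)^+=O(\Lambda/\epsilon).$$

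Also, $\mathbb E(X_k-\ell)^+\le N(1-F_k)\le\epsilon N$. Thus $\mathbb EX_k=\beta N+o(N)$, and Lemma 6(ii) gives $N'\sim\theta N$. It follows that $k<m$ and $n_{k+1}\sim(1-\theta)N$.

The first sum in (13) now yields

$$1-F_k=O(\Lambda/N). \tag{18}$$

Consequently $\mathbb E|X_k-\ell|=O(\Lambda/\epsilon)$. Lemma 6(i) gives $\mathbb E(X_k-\ell)^2=O(N^{3/2}\log^5N)$, so Lemma 6(iii) applies.

Next, $r_{k+1}>p/2$ for large $N$. Otherwise both $\Delta_{k+1}$ and $e_{k+1}$ would be at least $cN$. Since $a_{k+1}+d_{k+1}=F_k\to1$, this would contradict $\mathcal L=O(\Lambda)$. Hence

$$a_{k+1}\le\frac{\mathbb E(X_k-\ell)^2}{h_{k+1}^2}=O(N^{-1/2}\log^5N).$$

For $j>k$, we have $F_j\le\eta+a_{k+1}$. Also $R_j\le Cn_j$, using (5) at $r=p^*$ for short blocks. The sum in (15) is therefore at most $a_{k+1}CN=o(N^{3/4})$.

It remains to bound $\mathbb EX_k$. Split $X_k-\mathbb EX_k$ into the contribution of $G$ and an independent remainder. By Lemma 6(i), the remainder is at least $-2T$ with probability at least $c$. Applying Berry–Esseen to the blocks in $G$ and using (18) gives

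$$Q\Big(\frac{\ell-\mathbb EX_k+2T}{s_G}\Big)\le O\Big(\frac\Lambda N\Big)+O\Big(\frac{\sqrt N\log^6N}{s_G}\Big)\le N^{-1/4+o(1)}.$$

Thus $\ell-\mathbb EX_k\ge(1-o(1))s_G\sqrt{(\log N)/2}$. Substituting in (15),

$$V'\le\lambda N+b\ell-\mathcal D-(1-o(1))\,bs_G\sqrt{\tfrac12\log N}+o(N^{3/4}).$$

By the arithmetic–geometric mean inequality and (14), the two subtracted terms total at least $(K_2-o(1))N^{3/4}(\log N)^{1/2}$. Together with (11), this proves (c). ∎

## V. Comparison with the Earlier Bounds

Let $\bar V^*(N,\eta)$ denote the converse bound of [1]. It maximizes a sum of terms $\bar P\log M^*_{\rm avg}$ over blocklengths and average weights. Here $\bar P$ is the alive probability bound of [1, Th. 1], and $M^*_{\rm avg}$ is the exact largest code size under an average weight constraint.

**Corollary 1.** Under the assumptions of Theorem 2, let $\eta\le\eta_0$ and $\beta<qp^*$. Then

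$$\lim_{N\to\infty}\frac{V^*_{\rm ccc}(N,\eta)}N=I(\beta)<v(\beta)<\liminf_{N\to\infty}\frac{\bar V^*(N,\eta)}N.$$

*Proof:* For constant composition codes, the surviving blocks have total length at most $N$ and total weight at most $L$. Lemma 4 with $r=\beta$ gives

$$V\le\lambda_\beta N+\nu_\beta\,\mathbb EL=NI(\beta)+O(\sqrt N).$$

A single constant composition block with weight slightly below $\beta N$ approaches this rate. Also, $v(\beta)\ge I(\beta/q)>I(\beta)$ by (9).

The bound $\bar P$ holds for every weight spectrum of the given size, length, and mean. Fix a small $\delta>0$, and put $w_1=\lfloor(\beta-\delta^2)N\rfloor$. Use two blocks with integer average weights $w_1$ and $w_2$. A spectrum concentrated at $w_1$ shows that $\bar P\ge1-o(1)$ for the first block. A spectrum concentrated on $w_1$ and $N$, apart from one entry for rounding, shows that $\bar P\ge1-w_2/(N-w_1)-o(1)$ for the second.

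If $\beta\ge qp_\eta$, take lengths $(1-\delta)N$ and $\delta N$, with $w_2\sim p^*\delta N$. Lemma 1 gives

$$\liminf\bar V^*/N\ge v(\beta)+(C-\lambda)\delta-O(\delta^2).$$

If $\beta<qp_\eta$, take lengths $\theta N$ and $(1-\theta)N$, with $w_2\sim qp^*(1-\theta)N$. Since $\beta<\theta$, the second block has $\bar P\ge1-qp^*-o(1)$. Hence

$$\liminf\bar V^*/N\ge v(\beta)+q(1-p^*)(1-\theta)C-O(\delta^2).$$

Both lower bounds exceed $v(\beta)$ for small $\delta$. ∎

The numerical curves in [1] evaluate $M^*_{\rm avg}$ using the expansion of [5], which applies to a constraint on each codeword. Lemma 1 shows that this expansion underestimates $\log M^*_{\rm avg}$ to first order when the constraint is active.

*Remark:* The suboptimality of constant composition codes does not depend on repeated codewords. Since $I(\beta)$ is less than the binary entropy $h_{\rm b}(\beta)$, there are $r'<\beta<r$ with $I(r)<h_{\rm b}(r')$ and $qr+\eta r'<\beta$. In Lemma 1, one can then pad with distinct words of weight $\lfloor nr'\rfloor$. Repeating such a code achieves a throughput above $I(\beta)$.

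*Remark:* Definition (1) credits every surviving block, whether or not it is decoded correctly. The term $\eta C$ in (10) comes from this feature of the model, because the final block survives essentially only when a padding word is sent.

## VI. Conclusion and Future Work

For positive alive channels with lifetime proportional to $N$, we have determined the first-order throughput at every error level. At regular error levels, we have also determined the second-order term for $\beta<qp^*$, $\beta\ne qp_\eta$. The converse rests on (14), which shows that a sequence of codes cannot have both a small coding deficit and a tightly concentrated total weight.

We have not determined the second-order term at $\beta=qp_\eta$, for $\beta\ge qp^*$, or for irregular $\eta$. Nor have we evaluated $\eta_0$ numerically. It would also be useful to study the model in which only correctly decoded blocks are credited.

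## Appendix A: Proof of Lemma 1

Shannon's bound [9] states the following. For any input distribution and $t>0$, there is a code with $M_0$ words in its support and average error probability at most $\Pr[\imath\le\log M_0+t]+e^{-t}$, where $\imath$ is the information density.

Use the uniform distribution on words of weight $nr'=\lfloor nr\rfloor$. Its output law is at most $(n+1)P_{r'}^n$. Thus, given the input, $\imath+\log(n+1)$ is at least a sum of independent bounded terms with mean $nI(r')$ and variance $n\rho_{r'}$. Take $t=\log n$ and

$$M_0=\left\lfloor\frac{\exp\{nI(r')-\sqrt{\rho_{r'}n\log n}\}}{n(n+1)}\right\rfloor.$$

Berry–Esseen gives an error probability $\epsilon_n=O(n^{-1/2})$. Append all-zero words until there are $M=\lfloor M_0(1-\epsilon_n)/q\rfloor$ words, and keep the decoder. The success probability is at least $q$, and (8) follows.

## Appendix B: Proof of Lemma 2

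For a code and $r\in(0,p^*]$, let $x^n$ be the random codeword and $y^n$ the output of the alive channel. Put

$$U=\log\frac{W^n(y^n|x^n)}{M\,P_r^n(y^n)}=\lambda_rn+\nu_rH-\log M+Z. \tag{19}$$

Given the message, $Z$ is a sum of $n$ independent centered terms, bounded uniformly in $r$.

Let $E$ be the event of correct decoding. The decoding sets are disjoint, so $\mathbb E[e^{-U}\mathbf 1_E]\le1$. This gives the usual information spectrum bound [10]:

$$\Pr[U\le-t]\le\eta+e^{-t}. \tag{20}$$

By Hoeffding's inequality, choose $K$ so that $\Pr[Z>(K-1)\sqrt{nt}]\le e^{-t}$. If $\log M\le K\sqrt{nt}$, the lemma holds with $r=0$. Otherwise, define $r$ by

$$nI(r)=\min\{\log M-K\sqrt{nt},\,nC\}.$$

When $H\le nr$, we have $U\le Z-K\sqrt{nt}$. Since $t\le\sqrt{nt}$, (20) gives $\Pr[H\le nr]\le\eta+2e^{-t}$.

If $r=p^*$, then $\nu_r=0$ and the same argument applies to every codeword. This would give $1\le\eta+2e^{-t}$, a contradiction. Hence $\log M=nI(r)+K\sqrt{nt}$.

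## Appendix C: Proof of Lemma 3

Drop the subscript $p$. Lemma 2 with $t=\log n$ gives an $r$ with $w\ge qnr-2$ and

$$\Delta\ge n[\lambda+\nu r-I(r)]+\frac\nu q(w-qnr)-K\sqrt{n\log n}.$$

If $\Delta\le o(n)$, strict concavity forces $r\to p$, and then $w=(qp+o(1))n$. Since $\Pr[H\ge nr]\ge q-o(1)$, we have $\mathbb EH^2\ge(qp^2-o(1))n^2$. This proves (i).

For (ii), we may assume $\Delta\le\sqrt{\rho n\log n}$. The preceding argument then gives $\Delta=o(n)$ and

$$h:=\frac{\log M-\lambda n}{\nu}=\frac wq-\frac\Delta\nu\sim np,\qquad \Pr[H>h/2]\ge q-o(1).$$

Use (19) with $r=p$, so that $U=\nu(H-h)+Z$. Put $\pi(i)=\Pr[U>-\log n\mid H=i]$. By (20), $\mathbb E\pi(H)\ge q-1/n$. Therefore

$$w-qh\ge\mathbb E[H-h\pi(H)]-1.$$

Fix $\delta\in(0,1/2)$, and put $a=(1-\delta)\sqrt{\rho n\log n}/\nu$. For large $n$, there are three cases.

- If $i>h+a$, then $i-h\pi(i)\ge a$.
- If $i<h-n^{1/2+\delta/4}$, Hoeffding's inequality gives $\pi(i)\le1/n$. Thus $i-h\pi(i)\ge i-1$.
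- Otherwise, $Z$ has conditional variance $(1+o(1))\rho n$. Berry–Esseen gives
$$1-\pi(i)\ge Q\big((1-\delta+o(1))\sqrt{\log n}\big)-O(n^{-1/2})\ge n^{-1/2+\delta/2}.$$
Thus $i-h\pi(i)=(i-h)+h(1-\pi(i))\ge a$.

In all cases, $i-h\pi(i)\ge a\mathbf 1\{i>h/2\}-1$. Hence $\Delta=(\nu/q)(w-qh)\ge(1-o(1))\nu a$. Let $\delta\downarrow0$.

## Appendix D: Proof of Lemma 4

All constants in this appendix depend only on the alive channel. The case $M=1$ is immediate, so let $M\ge2$. Fix $r\in(0,p^*]$, drop that subscript, and use $U,Z,E$ from Appendix B.

Put $g(z)=e^{-z}-1+z\ge0$. Since $\mathbb E[e^{-U}\mathbf 1_E]\le1$,

$$\mathbb E[U\mathbf 1_E]\ge\mathbb E[g(U)\mathbf 1_E]-\eta. \tag{21}$$

With $\Theta=g(U)\mathbf 1_E+(\nu H+Z)\mathbf 1_{E^c}$, this rearranges to

$$\nu w-(\log M-\lambda n)\Pr[E]\ge\mathbb E\Theta-\eta.$$

Since $\Pr[E]\ge q$, regularity follows once we show $\mathbb E\Theta>\eta$.

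Condition on a message. Let $e$ be its error probability and $\sigma^2$ the conditional variance of $Z$. For distributions $P,P'$ whose entries are bounded below, both $D(P\|P')$ and $\operatorname{Var}_P\log(P/P')$ are comparable to $\|P-P'\|^2$. For the variance, this uses the fact that $\log(P/P')$ takes both signs unless $P=P'$. Thus

$$c(\lambda n+\nu H)\le\sigma^2\le K(\lambda n+\nu H).$$

Put $\tau=\sqrt{\max\{\lambda n,C\}}$. Cauchy–Schwarz bounds the conditional mean of $Z\mathbf 1_{E^c}$ below by $-\sigma\sqrt e$. This yields three bounds on the conditional mean of $\Theta$.

First, for every message, it is at least

$$\nu He-\sqrt{K\nu He}-\sqrt{K\lambda ne}\ge-K/4-\sqrt K\,\tau\ge-K'\tau.$$

Second, if $H=0$, it is at least $-K'\tau\sqrt e$.

Third, suppose $H\ge1$. Concavity gives $\lambda+\nu\ge I(r)+(p^*-r)I'(r)\ge C$, so $\sigma\ge c\tau\ge c\sqrt C$. Conditionally, $\mathbb EZ^4\le3\sigma^4+K\sigma^2$, and hence $\mathbb EU^4\le K(\mathbb EU^2)^2$. The Paley–Zygmund inequality gives $\Pr[|U|\ge\sigma/2]\ge c_1$. On that event, $g(U)\ge c_2\sigma$. The conditional mean of $\Theta$ is therefore at least

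$$\sigma\,[c_2(c_1-e)-\sqrt e\,]\ge c_3\tau$$

whenever $e$ is at most a sufficiently small constant $e_0$.

The success probabilities of all messages mapped to the zero word sum to at most one. Such messages therefore form a fraction at most $\eta+1/M\le\eta+1/2$. Messages with $e>e_0$ form a fraction at most $\eta/e_0$. Averaging gives

$$\mathbb E\Theta\ge\tau\big[c_3(\tfrac12-\eta-\eta/e_0)-K'\eta/e_0-K'\sqrt\eta\,\big].$$

Since $\tau\ge\sqrt C$, this exceeds $\eta$ for all sufficiently small $\eta$.

For a constant composition code with $\eta<1/2$, the weight is a constant $w\ge1$, and $\sigma$ is constant. Now (21) gives

$$(\lambda n+\nu w-\log M)\Pr[E]=\mathbb E[U\mathbf 1_E]+\mathbb E[Z\mathbf 1_{E^c}]\ge\sigma[c_2(c_1-\eta)-\sqrt\eta\,]-\eta.$$

This is also positive for all sufficiently small $\eta$.

## Appendix E: Proof of Lemma 6

(i) Let $\sigma^2=\operatorname{Var}Y$. The fourth central moment of $H_j$ is at most $T^2\operatorname{Var}H_j$ for a short block, and at most $(\operatorname{Var}H_j)^2/(\eta q)$ for a long block. Hence $\mathbb EY^4\le K(\sigma^4+T^2\sigma^2)$.

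If $\sigma\ge T$, Hölder's inequality gives $\mathbb E|Y|\ge\sigma^3/\sqrt{\mathbb EY^4}\ge c\sigma$. Cauchy–Schwarz then gives $\Pr[Y\ge0]\ge(\mathbb E|Y|)^2/(4\sigma^2)\ge c$. If $\sigma<T$, the first claim is trivial and the second follows from Chebyshev's inequality.

(ii) There are finitely many codes of each length. Regularity and Lemma 3(ii) therefore imply $\Delta\ge c\sqrt n$ for every code.

Among the blocks $j\le k$, discard those with $n_j<\sqrt N/\log^2N$. They are short and have total length $O(\mathcal DN^{1/4}/\log N)=o(N)$. Also discard those with $\Delta_j>n_j/\log N$. They have total length at most $\mathcal D\log N=o(N)$.

Uniformly over the remaining blocks,

$$w_j=(qp+o(1))n_j,\qquad \operatorname{Var}H_j\ge(\eta qp^2-o(1))n_j^2. \tag{22}$$

For short blocks, this is Lemma 3(i). For long blocks, $\Delta_j/n_j=\lambda+\nu r_j-I(r_j)\to0$ forces $r_j\to p$. Summing the means proves (ii).

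(iii) By (22), the remaining blocks longer than $\sqrt N\log^6N$ have total length

$$O\Big(\frac{\operatorname{Var}X_k}{\sqrt N\log^6N}\Big)=o(N).$$

Discard these too, and call the remaining set $G$. Its blocks are short and have total length $N'-o(N)$. Lemma 3(ii) and (22) give

$$\mathcal D\ge(1-o(1))\sqrt{\tfrac12\rho\log N}\,\sum_{j\in G}\sqrt{n_j},\qquad s_G^2\ge(1-o(1))\,\eta qp^2\sum_{j\in G}n_j^2.$$

Hölder's inequality gives $(\sum_G\sqrt{n_j})(\sum_Gn_j^2)^{1/2}\ge(\sum_Gn_j)^{3/2}$, which proves (14).

## Appendix F: Proof of Lemma 7

(i) Put $r=w_j/(qn_j)$. If the block is long, or if $p\le r\le p^*$, then $R_j\le n_jI(r)$, by construction or by (5). The claim follows from (7). If $r>p^*$, use $R_j\le n_jC$ and $w_j\ge qn_jp^*$.

If $r<p$, then $R_j\le n_j(\lambda+\nu r)$, and

$$uR_j-\lambda n_j\le n_j[u\nu r-(1-u)\lambda]\le\frac{n_jr}{p}[uI(p)-\lambda]\le w_j\psi(u).$$

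(ii) Since $\lambda\ge\eta C$, the left side vanishes unless $\eta Q(y)+qQ(z)>\eta$. We may therefore assume $Q(z)/Q(-y)>\eta/q$. Let $\phi$ be the standard normal density, and put

$$A_1=\int_y^z(t-y)\phi(t)\,dt,\qquad A_2=\int_y^z(z-t)\phi(t)\,dt.$$

We show that $A_1/A_2\ge\eta/q$. If $y+z\le0$, pairing points symmetric about $(y+z)/2$ gives $A_1\ge A_2$. This suffices because $\eta\le1/2$.

If $y+z>0$, the ratio $\phi(t)/\phi(y+z-t)$ decreases in $t$. Substituting $t\mapsto y+z-t$ in $A_2$ gives

$$\frac{A_1}{A_2}\ge\frac{\phi(z)}{\phi(-y)}\ge\frac{Q(z)}{Q(-y)}>\frac\eta q.$$

The middle inequality holds because $z>-y$ and $\phi/Q$ is increasing.

Finally, $A_1=\int_y^z[Q(t)-Q(z)]\,dt$ and $A_1+A_2=(z-y)[Q(y)-Q(z)]$. Thus $A_1\ge\eta(A_1+A_2)$ says that the average of $Q$ on $[y,z]$ is at least $\eta Q(y)+qQ(z)$. Monotonicity of $\psi$ and Jensen's inequality complete the proof.
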